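\documentclass[11pt,leqno]{article}
\usepackage{amsmath,amssymb,theorem}
\usepackage[margin=27mm]{geometry}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\operatorname{\mathbb{E}}}
\newcommand{\PP}{\operatorname{\mathbb{P}}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bC}{{\boldsymbol{C}}}
\newcommand{\bZ}{{\boldsymbol{Z}}}
\newcommand{\cG}{{\mathcal G}}
\newcommand{\stoch}{\stackrel{\PP}{\longrightarrow}}
\newcommand{\distr}{\stackrel{\mathcal D}{\longrightarrow}}
\newcommand{\proofbegin}{\noindent{\bf Proof.} }
\newcommand{\proofend}{\hfill\mbox{$\Box$}\medskip}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\numberwithin{equation}{section}

\theoremstyle{change} \theorembodyfont{\em}
\newtheorem{Lem}{Lemma.}[section]
\newtheorem{Thm}[Lem]{Theorem.}
\newtheorem{Pro}[Lem]{Proposition.}
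\newtheorem{Cor}[Lem]{Corollary.}
\newtheorem{Def}[Lem]{Definition.}
\theorembodyfont{\rm}
\newtheorem{Rem}[Lem]{Remark.}

\begin{document}

\begin{center}
{\bfseries\Large Efficient estimation for Heston models below the Feller\\[2mm]
boundary based on discrete prices on a fixed interval}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

{\renewcommand{\thefootnote}{}
\footnote{\textit{Mathematics Subject Classifications\/}: 62M05, 62F12, 60J55, 91G70.}
\footnote{\textit{Key words and phrases\/}: Heston model, hidden volatility, expected return, local time, local asymptotic mixed normality.}}

\begin{abstract}
We consider a Heston model with known initial value and Feller index $\nu<1$, of which only the log-price is observed, at $n$ equidistant times in a fixed interval. We prove local asymptotic mixed normality with rate $n^{(1-\nu)/2}$. The information is a deterministic positive definite matrix multiplied by the local time at zero of the hidden variance. For $\nu<1/2$ the result holds jointly for the expected return, the drift intercept of the variance, the volatility of volatility and the leverage correlation. For every $\nu<1$ it holds for the first two parameters when the last two are known. In both cases, on the event that the variance hits zero, a one-step maximum likelihood estimator is asymptotically efficient, and asymptotically normal under a random scaling.
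\end{abstract}

\section{Introduction}

Likelihood theory for the drift of the Heston model \cite{Hes} is usually developed for a growing time horizon and a variance that stays positive. Here the horizon is fixed, the variance can reach zero, and it is not observed. The model is
\begin{equation}\label{SDE}
 \begin{cases}
  \dd Y_t=(a-bY_t)\,\dd t+\sigma\sqrt{Y_t}\,\dd W_t,\\
  \dd X_t=(\alpha-\beta Y_t)\,\dd t+\sqrt{Y_t}\bigl(\varrho\,\dd W_t+\sqrt{1-\varrho^2}\,\dd B_t\bigr),
 \end{cases}
\end{equation}
with $a,\sigma>0$, $b,\alpha,\beta\in\RR$, $\varrho\in(-1,1)$, independent Wiener processes $W$ and $B$, and a known initial value with $Y_0=y_0>0$. For $\beta=1/2$ the parameter $\alpha$ is the expected rate of return of the price $\ee^X$, and we keep this name for all $\beta$. The data are
\[
 X_{kT/n},\qquad k=0,1,\ldots,n,
\]
where $T>0$ is fixed and $n\to\infty$. The number $\nu:=2a/\sigma^2$ is the Feller index. Zero is accessible for $Y$ exactly when $\nu<1$.

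Barczy and Pap \cite{BarPap} studied the maximum likelihood estimator (MLE) of $(a,b,\alpha,\beta)$ from a continuous record of $X$, for $\nu\geq1$ and $T\to\infty$. Benke and Pap \cite{BenPap} found the corresponding local limit experiments for $\nu>1$. This theory rests on two facts. First, a continuous record of $X$ determines $Y$ \cite[Remark 2.5]{BarPap}. Second, different drifts give equivalent laws on $[0,T]$ \cite[Lemma 3.1]{BarPap}. The second fact excludes consistent estimation of the drift for fixed $T$. It agrees with Merton's \cite{Mer} observation that frequent sampling helps to estimate variances but not expected returns.

For discrete prices the first fact is lost, and for $\nu<1$ so is the second. Overbeck \cite{Ove} treated the singular parameter region for a continuously observed Cox--Ingersoll--Ross (CIR) process. Desmettre, Leobacher and Rogers \cite{DLR} showed that, for $\nu<1$, the constant drift of the price cannot be altered by an equivalent change of measure. The singularity is produced at the zeros of $Y$. Near these zeros $Y$ changes by a factor of order one between two observations, so it cannot be replaced there by an estimate. We determine how much information about the parameters survives in the discrete prices, and how to extract it.

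We mention the closest results on discrete data. For an observed CIR process that stays positive, local asymptotic properties as $T\to\infty$ were obtained by Ben Alaya, Kebaier and Tran \cite{BKT} and by Ning \cite{Nin}. Genon-Catalot, Jeantheau and Lar\'edo \cite{GJL} treated ergodic stochastic volatility models as hidden Markov models, and Gloter \cite{Glo} estimated their drift efficiently from high frequency data with $T\to\infty$. For fixed $T$, Hoffmann \cite{Hof} found the optimal rate $n^{1/4}$ for a diffusion parameter of a non-degenerate hidden volatility. Bickel and Ritov \cite{BicRit} proved local asymptotic normality for stationary hidden chains with finitely many states. H\"opfner and Kutoyants \cite{HopKut} proved local asymptotic mixed normality (LAMN) for a fully observed null recurrent diffusion. After rescaling, our chain is both hidden and null recurrent, and none of these results applies.

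Next we summarize the results. Let $r_n:=(n/T)^{(1-\nu)/2}$, and let $L$ be the local time of $Y$ at zero up to time $T$, see \eqref{L}. Suppose that either
\begin{itemize}
 \item $\nu<1/2$ and $\theta=(a,\alpha,\sigma,\varrho)$, or
 \item $\nu<1$ and $\theta=(a,\alpha)$, with $\sigma$ and $\varrho$ known as in \cite{BarPap}.
\end{itemize}
Theorem \ref{LAMN} states that the laws $\PP^n_\theta$ of the data satisfy
\[
 \log\frac{\dd\PP^n_{\theta+h/r_n}}{\dd\PP^n_\theta}
 =h^\top\Delta_n-\frac12L\,h^\top Jh+o_{\PP}(1),
 \qquad \Delta_n\distr(LJ)^{1/2}\bZ\quad\text{stably}.
\]
Here $\bZ$ is standard normal and independent of $X$, and $J$ is a deterministic positive definite matrix. Theorem \ref{MLE} gives a one-step MLE which requires no knowledge of $b$ and $\beta$. Conditionally on $Y$ hitting zero before $T$, it has the limit law $(LJ)^{-1/2}\bZ$, and a standard normal limit under an observable random scaling. It attains the local asymptotic minimax bound (Corollary \ref{minimax}). In particular, on this event the expected return is estimated efficiently, at a polynomial rate, without increasing the horizon.

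The matrix $J$ is identified as a monotone limit of Fisher information matrices, see \eqref{J}; we have no closed form for it. If $1/2\leq\nu<1$ and $\sigma,\varrho$ are unknown, we show that the rate $r_n$ is still attained on the same event, but we do not prove efficiency.

The paper is organized as follows. In Section \ref{Prel} the Pitman--Yor decomposition \cite{PitYor} is used to cut the returns into independent cycles, whose end points are hidden. Section \ref{Cons} gives an initial estimator. Sections \ref{Step} and \ref{Cycle} show that a cycle has finite Fisher information, although its mean length is infinite. For $\sigma$ and $\varrho$ this needs a cancellation, and the condition $\nu<1/2$ enters here. Section \ref{Sec_LAMN} removes the hidden end points and proves LAMN. It uses a monotonicity property of Fisher information and needs no estimate of the stability of the filter. Section \ref{Sec_MLE} treats the one-step MLE. The Appendix collects the general tools.

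\section{Preliminaries}\label{Prel}

Throughout, $0<\nu<1$, $\delta_n:=T/n$ and $r_n=\delta_n^{-(1-\nu)/2}$. Constants $C$ may change from line to line. They do not depend on $n$, on time indices or on the starting point $u$ used below, and they can be chosen locally uniformly in the parameters.

\begin{Def}
In the drift model, $\sigma$ and $\varrho$ are known, $\theta=(a,\alpha)$, $\nu<1$ and $d:=2$. In the full model, $\theta=(a,\alpha,\sigma,\varrho)$, $\nu<1/2$ and $d:=4$.
\end{Def}

For $b=0$ the process $4Y/\sigma^2$ is a squared Bessel process of dimension $2\nu$. Its local time with respect to the speed measure is jointly continuous up to the reflecting boundary, see \cite[Chapter II]{BorSal}. Hence
\begin{equation}\label{L}
 L:=\Gamma(\nu+1)\lim_{\eta\downarrow0}\eta^{-\nu}\int_0^T\one\{2Y_t/\sigma^2\leq\eta\}\,\dd t
\end{equation}
exists almost surely. Up to a null set, $\{L>0\}$ is the event that $Y$ hits zero before $T$, and it has positive probability.

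These facts hold for all $(b,\beta)$. Indeed, by Girsanov's theorem in the form of \cite{CFY}, the law of $(Y,X)$ on $[0,T]$ is equivalent to the law for $b=\beta=0$, with density
\begin{equation}\label{Gir}
 D_\theta=\exp\left\{-\begin{bmatrix}b\\ \beta\end{bmatrix}^{\!\top}\!S^{-1}
 \begin{bmatrix}Y_T-y_0-aT\\X_T-X_0-\alpha T\end{bmatrix}
 -\frac12\begin{bmatrix}b\\ \beta\end{bmatrix}^{\!\top}\!S^{-1}\begin{bmatrix}b\\ \beta\end{bmatrix}\int_0^TY_t\,\dd t\right\},
 \quad S:=\begin{bmatrix}\sigma^2&\varrho\sigma\\ \varrho\sigma&1\end{bmatrix}.
\end{equation}
Unless stated otherwise, we now take $b=\beta=0$. In the proofs we use the coordinates $(\nu,\gamma,c,s)$, where
\[
 c:=\varrho\sigma/2,\qquad s:=\sigma\sqrt{1-\varrho^2}/2,\qquad \gamma:=\alpha-c\nu .
\]
In the drift model only $(\nu,\gamma)$ varies. The change of coordinates is a diffeomorphism, under which $J$ transforms as a Fisher information matrix, and we keep the letter $\theta$.

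Put
\[
 U_t:=\frac{2Y_{t\delta_n}}{\sigma^2\delta_n},\qquad
 R_k:=\frac{X_{k\delta_n}-X_{(k-1)\delta_n}}{\delta_n},\qquad t\geq0,\quad k\geq1 .
\]
Then $\dd U_t=\nu\,\dd t+\sqrt{2U_t}\,\dd W'_t$ for a Wiener process $W'$. The law of $(U,R)$ depends on $n$ only through $U_0=2y_0/(\sigma^2\delta_n)$, and the data are $R_1,\ldots,R_n$. We write $\PP_u$ when $U_0=u$.

The functions
\[
 \Psi_1(w):=\log\frac{\sinh w}{w}=\sum_{j\geq1}\log\Bigl(1+\frac{w^2}{\pi^2j^2}\Bigr),\qquad
 \Psi_2(w):=w\coth w-1=\sum_{j\geq1}\frac{2w^2}{w^2+\pi^2j^2}
\]
are Bernstein functions of $w^2$, and both are comparable to $\min(w^2,|w|)$. For $t>0$ and $t'\geq0$, let $g_{t,t'}$ be the density with characteristic function $\exp(-t\Psi_1-t'\Psi_2)$. It is a variance mixture of centred normal densities, so it is even and positive. Fourier inversion shows that it is jointly continuous and that
\begin{equation}\label{supg}
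 g_{t,t'}\leq C(t+t')^{-1/2},\qquad t\geq\nu/2 .
\end{equation}
The next lemma is a form of the decomposition of Pitman and Yor \cite{PitYor}, which Glasserman and Kim \cite{GlaKim} used to simulate the Heston model. All Gamma laws have unit scale.

\begin{Lem}\label{rep}
On an extension of the probability space there are variables $N_k,\xi_k$ with
\[
 R_k=\gamma+c(U_k-U_{k-1})+s\xi_k,
\]
such that each step is generated from the previous steps as follows. First $N_k$ is Poisson with mean $U_{k-1}$, then $U_k$ is Gamma with shape $\nu+N_k$, and then $\xi_k$ has density $g_{\nu+2N_k,\,U_{k-1}+U_k}$. On $\{N_k=0\}$ we may further write $R_k=R_k^-+R_k^+$, where
\[
 R_k^-=\gamma/2-cU_{k-1}+s\xi_k^-,\qquad R_k^+=\gamma/2+cU_k+s\xi_k^+,
\]
and $\xi_k^-$, $\xi_k^+$ are conditionally independent with densities $g_{\nu/2,U_{k-1}}$ and $g_{\nu/2,U_k}$.
\end{Lem}

\proofbegin
By \eqref{SDE}, given the path of $U$, the variable $\xi_1$ is centred normal with variance $2\int_0^1U_t\,\dd t$. The Riccati equation $\psi'=w^2-\psi^2$, $\psi(0)=\lambda$, gives
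\begin{equation}\label{Ric}
 \EE_u\ee^{-\lambda U_1+\ii w\xi_1}=D^{-\nu}\exp\Bigl\{-u\,\frac{w\sinh w+\lambda\cosh w}{D}\Bigr\},
 \qquad D:=\cosh w+\lambda\frac{\sinh w}{w}.
\end{equation}
For the mixture described in the lemma, the same transform equals
\[
 D^{-\nu}\exp\Bigl\{-uw\coth w+u\frac{(w/\sinh w)^2}{\lambda+w\coth w}\Bigr\},
\]
which coincides with \eqref{Ric}. The last assertion follows from $g_{\nu,u+u'}=g_{\nu/2,u}*g_{\nu/2,u'}$.
\proofend

The times $\tau_1<\tau_2<\cdots$ at which $N_k=0$ will be called renewals. They are finite by Lemma \ref{return} below. We write $\tau:=\tau_1$, and $\ell_k$ for the number of renewals up to time $k$. By Lemma \ref{rep}, the \emph{cycles}
\[
 \bC_i:=(R^+_{\tau_i},R_{\tau_i+1},\ldots,R_{\tau_{i+1}-1},R^-_{\tau_{i+1}}),\qquad i\geq1,
\]
are independent, with a common law $Q_\theta$ that does not depend on $n$. They are independent of the initial segment $\bC_0$, defined as $(R_1,\ldots,R_{\tau-1},R_\tau^-)$ if $\tau\leq n$ and as $(R_1,\ldots,R_n)$ otherwise, together with $\one\{\tau\leq n\}$. We write $\PP^\circ$ for the law with a renewal at time $0$. Under $\PP^\circ$ the variable $U_0$ has law $\ee^{-u}m(\dd u)$, where
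\[
 m(\dd u):=u^{\nu-1}\,\dd u/\Gamma(\nu)
\]
is the invariant measure of $U$.

\begin{Lem}\label{return}
Let $\nu<q\leq1$, $0<p<1-\nu$ and $M>0$. For all $k\geq1$:
\begin{enumerate}
\item[\rm(i)] $\EE_u(1+U_k)^{-q}\leq Ck^{-\nu}$, and $\PP_u(U_k\in\dd v)\leq Ck^{-\nu}m(\dd v)$ on $(0,M]$. In particular, $\EE\ell_n\leq Cr_n^2$.
\item[\rm(ii)] $\EE_u\sum_{0\leq j<\tau}(1+U_j)^{p-1}\leq C(1+u)^p$ and $\PP_u(\tau>k)\leq C(1+u)^pk^{-p}$.
\item[\rm(iii)] $\EE^\circ\sum_{k\leq j<\tau}(1+U_j)^{-1}\leq Ck^{-p}$, and $\EE^\circ\sum_{0\leq j<\tau}f(U_j)=m(f)$ for Borel $f\geq0$.
\end{enumerate}
\end{Lem}

\proofbegin
The variable $U_k/k$ is a Poisson mixture of Gamma variables with shapes $\nu,\nu+1,\ldots$. This gives the density bound in (i). It also shows that $U_k/k$ stochastically dominates a Gamma variable with shape $\nu$, which gives the moment bound. Finally, $\EE\ell_n=\sum_{k<n}\EE\ee^{-U_k}$.

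Under $\PP_u$ the increment $U_1-u$ has mean $\nu$, variance $2u+\nu$, and $K$-th absolute moment $O((1+u)^{K/2})$ for every $K$. Thus $F(u):=(1+u)^p$ satisfies
\[
 \EE_uF(U_1)-F(u)=p(\nu+p-1)u^{p-1}+O(u^{p-3/2}),\qquad u\to\infty .
\]
Since $\PP_u(N_1=0)=\ee^{-u}$, for a large constant $A$ and all $u$ we get
\[
 \EE_u[F(U_1)+A;\,N_1\geq1]\leq F(u)+A-C^{-1}(1+u)^{p-1}.
\]
Therefore $(F(U_k)+A)\one\{\tau>k\}+C^{-1}\sum_{j<k\wedge\tau}(1+U_j)^{p-1}$ is a non-negative supermartingale. This proves the first bound in (ii). On $\{\tau>k\}$, either $1+U_j>k$ for some $j<k$, or the sum is at least $k^p$. The maximal inequality gives the second bound.

For small $\eta>0$, the Markov property, (ii) and H\"older's inequality bound the first expression in (iii) by
\[
 C\EE^\circ[(1+U_k)^\eta;\tau>k]\leq C\bigl(\EE^\circ[F(U_k);\tau>k]\bigr)^{\eta/p}\PP^\circ(\tau>k)^{1-\eta/p}\leq Ck^{\eta-p}.
\]
This suffices, because $p<1-\nu$ is arbitrary. The occupation measure of a cycle is invariant, hence a multiple of $m$ by Harris recurrence \cite[Chapter 10]{MeyTwe}. Both measures give $\ee^{-u}$ the integral $1$.
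\proofend

Let $\mu_\theta$ be the $\sigma$-finite law of $(R_1,R_2)$ under $\int m(\dd u)\PP_u$.

\begin{Lem}\label{additive}
Let $f$ be a Borel function from $\RR^2$ to a separable Hilbert space with $\|f(y)\|\leq C\ee^{-|y|}$. Then $f$ is $\mu_\theta$-integrable and, locally uniformly in the parameters,
\begin{equation}\label{LLN}
 \max_{k\leq n}\Bigl\|\sum_{0\leq j<k}f(R_{j+1},R_{j+2})-\ell_k\,\mu_\theta(f)\Bigr\|=O_{\PP}(r_n).
\end{equation}
Moreover, $\ell_n/r_n^2\stoch L$.
\end{Lem}

\proofbegin
Conditioning on the $N_k$ and $U_k$ and using \eqref{supg}, we get
\begin{equation}\label{small}
 \EE_u\|f(R_1,R_2)\|\leq C\EE_u(1+U_1)^{-1}\leq C(1+u)^{-1}.
\end{equation}
Put $\bar f(u):=\EE_uf(R_1,R_2)$. The differences $f(R_{j+1},R_{j+2})-\bar f(U_j)$, summed separately over even and odd $j$, form two martingales. By \eqref{small} and Lemma \ref{return}(i), their second moments are at most $Cr_n^2$. So we may replace the sum in \eqref{LLN} by $\sum_{j<k}\bar f(U_j)$.

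By Lemma \ref{return}(ii), the indices $j<\tau$ contribute $O_{\PP}(n^p)$ for every small $p>0$. The sums over cycles are independent with mean $m(\bar f)=\mu_\theta(f)$, and
\[
 \EE^\circ\Bigl(\sum_{j<\tau}(1+U_j)^{-1}\Bigr)^2\leq C\int(1+u)^{p-1}\,m(\dd u)<\infty .
\]
Since $\EE\ell_n\leq Cr_n^2$, Kolmogorov's inequality gives \eqref{LLN}. The same second moment bound controls the incomplete last cycle.

This argument applies also to $\bar f(u):=\int_0^1\PP_u(U_t\leq1)\,\dd t\leq C/(1+u)$, for which $m(\bar f)=1/\Gamma(\nu+1)$. The martingale $\sum_{j<k}\bigl(\int_j^{j+1}\one\{U_t\leq1\}\,\dd t-\bar f(U_j)\bigr)$ is again $O_{\PP}(r_n)$. Hence $\int_0^n\one\{U_t\leq1\}\,\dd t=\ell_n/\Gamma(\nu+1)+O_{\PP}(r_n)$, and \eqref{L} with $\eta=\delta_n$ completes the proof.
\proofend

In particular, the local time can be estimated by counting pairs of small returns. With
\begin{equation}\label{clock}
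 w_j:=\one\{|R_{j+1}|\leq1,\ |R_{j+2}|\leq1\},\qquad A_n:=\sum_{j=1}^{n-2}w_j,\qquad
 L_n:=\frac{A_n}{r_n^2\,\mu_\theta([-1,1]^2)},
\end{equation}
we have $L_n\stoch L$.

\section{Consistency of an initial estimator}\label{Cons}

In this section all four parameters vary, and $\nu$ ranges over $(0,1)$. Define elements of $L^2([0,1]^2)$ by
\[
 G_\theta(z):=\int\ee^{-|y-z|^2}\mu_\theta(\dd y),\qquad
 \widehat G_n(z):=\sum_{j=0}^{n-2}\ee^{-|(R_{j+1},R_{j+2})-z|^2}.
\]

\begin{Lem}\label{ident}
The map $\theta\mapsto G_\theta/\|G_\theta\|$ is injective and continuously differentiable, and its derivative has full rank.
\end{Lem}

\proofbegin
Put $t:=c/s$ and $z:=sw$. Replacing $(\lambda,w)$ by $(\lambda-\ii tz,z)$ in \eqref{Ric} gives
$\EE_u\ee^{\ii w(R_1-\gamma)-\lambda U_1}=D^{-\nu}\ee^{-u\lambda'}$, where now
\[
 D=\cosh z-\ii t\sinh z+\lambda\frac{\sinh z}z,\qquad
 D\lambda'=\lambda(\cosh z+\ii t\sinh z)+(1+t^2)z\sinh z .
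\]
Apply this twice and use $\int\ee^{-\lambda u}m(\dd u)=\lambda^{-\nu}$. For $w\in\RR^2\setminus\{0\}$ we obtain
\begin{gather*}
 \widehat\mu_\theta(w):=\int m(\dd u)\EE_u\ee^{\ii(w_1R_1+w_2R_2)}
 =(1+t^2)^{-\nu}\,\ee^{\ii\gamma(w_1+w_2)}K_t(sw)^{-\nu},\\
 K_t(z):=z_1\sinh z_1\cosh z_2+z_2\sinh z_2\cosh z_1+\ii t(z_2-z_1)\sinh z_1\sinh z_2 .
\end{gather*}
The power is the principal one, by continuity from the axis $w_2=0$. Conditioning on $U$ shows that the integral of the modulus is at most $K_0(sw)^{-\nu}\leq|sw|^{-2\nu}$, which is locally integrable on $\RR^2$. By Fubini's theorem, $G_\theta$ is the inverse Fourier transform of $\pi\ee^{-|w|^2/4}\widehat\mu_\theta(w)$. Thus it is continuously differentiable in $\theta$. Both $G_\theta$ and its $\theta$-derivatives are real analytic on $\RR^2$, so they are determined by their restrictions to the square.

It remains to check that $\widehat\mu_\theta$ determines $\theta$ even when it is known only up to a positive factor, and that no derivative of $\log\widehat\mu_\theta$ in a non-zero direction is constant in $w$. On the axis $w_2=0$,
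\[
 \log\widehat\mu_\theta(w)=\text{const}+\ii\gamma w_1-\nu\log(sw_1\sinh sw_1).
\]
The imaginary part identifies $\gamma$, the singularity at zero identifies $\nu$, and the growth at infinity then identifies $s$. The same applies to the corresponding components of a direction. Finally, $K_t$ identifies $t$, and $\partial_tK_t$ vanishes on the axis but not identically.
\proofend

Take increasing compact sets $\Theta_j$ whose interiors cover the parameter set. Let $\widetilde\theta_n$ be a measurable minimizer over $\theta'\in\Theta_j$ of
$\bigl\|\widehat G_n/\|\widehat G_n\|-G_{\theta'}/\|G_{\theta'}\|\bigr\|$,
where $j$ is the first index for which the minimum is at most $1/\log n$. If there is no such index, use $j=1$.

\begin{Pro}\label{initial}
If $\nu\in(0,1)$ and $b,\beta\in\RR$, then $r_n(\widetilde\theta_n-\theta)$ is bounded in probability on $\{L>0\}$, where $\theta=(a,\alpha,\sigma,\varrho)$.
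\end{Pro}

\proofbegin
By \eqref{Gir} we may take $b=\beta=0$. By Lemma \ref{additive}, on $\{L>0\}$ the distance at $\theta'=\theta$ is $O_{\PP}(1/r_n)$. By injectivity, with conditional probability tending to one, $j$ is the first index with $\theta\in\Theta_j$. On this compact set the map in Lemma \ref{ident} has a Lipschitz inverse.
\proofend

\begin{Rem}
The restriction to $\{L>0\}$ is necessary for $(a,\alpha)$. For fixed $\sigma,\varrho$, the laws with different drifts are equivalent on $\{\min_{[0,T]}Y>0\}$, by Girsanov's theorem applied up to the first time at which $Y$ reaches a small level. The data also tell which case occurs. On $\{L>0\}$ the count $A_n$ has order $r_n^2$. On $\{L=0\}$ it is bounded in probability, by \eqref{small} and the same localization.
\end{Rem}

\section{Estimates for one transition}\label{Step}

\begin{Lem}\label{emission}
Let $t\geq\nu/2$, $t'>0$, $\bar t:=t+t'$ and $g:=g_{t,t'}$. For every $K$,
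\[
 \bigl(1+|t\,\partial_t\log g|^2+|t'\partial_{t'}\log g|^2+\bar t\,|\partial_\xi\log g|^2\bigr)\,g(\xi)
 \leq C\,\bar t^{-1/2}\bigl(1+|\xi|/\sqrt{\bar t}\,\bigr)^{-K}.
\]
\end{Lem}

\proofbegin
We have $|\Psi_i'(w)|\leq C\min(|w|,1)$, and the higher derivatives of $\Psi_i$ are bounded. For $|v|,|v'|\leq1$, the function $(t\ee^v\Psi_1+t'\ee^{v'}\Psi_2)(w/\sqrt{\bar t}\,)$ is therefore at least $C^{-1}\min(w^2,|w|)$, and each of its derivatives in $(w,v,v')$ is $O(1+w^2)$, uniformly in $t,t'$. By Fourier inversion, the densities $y\mapsto\sqrt{\bar t}\,g_{t\ee^v,t'\ee^{v'}}(\sqrt{\bar t}\,y)$ and their first two derivatives in $(v,v')$ form a bounded subset of the Schwartz space. Apply Lemma \ref{Glaeser} in each of the variables $v,v',y$.
\proofend

Consider one step from $u$, and denote its variables by $N,u',\xi,R$. Put
\[
 x:=\sqrt{2u},\qquad x':=\sqrt{2u'},\qquad \zeta=(\zeta_1,\zeta_2):=(x'-x,\ \xi/x).
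\]
For $x\geq1$ all moments of $\zeta$ are bounded. Further $\EE_u\zeta_2=0$, and $\EE_u\zeta_1=O(1/x)$ because $\EE_u(2x\zeta_1+\zeta_1^2)=2\nu$.

The \emph{complete record} of the step is $(N,x',R)$ if $N\geq1$, and $(N,R^-)$ if $N=0$. The \emph{reduced record} is obtained by replacing $N$ with $\one\{N=0\}$. Let $\mathsf p$ be the density of the reduced record. On $\{N\geq1\}$ it has the form
\begin{equation}\label{pq}
 \mathsf p=\frac{\mathsf q(x;\zeta)}{sx},\qquad \zeta_1=x'-x,\qquad
 \zeta_2=\frac{R-\gamma-c(x'^2-x^2)/2}{sx},
\end{equation}
where $\mathsf q$ is the density of $\zeta$ restricted to $\{N\geq1\}$. It depends on $\theta$ only through $\nu$.

\begin{Lem}\label{step}
\begin{enumerate}
\item[\rm(i)] Both records are differentiable in quadratic mean in $(\nu,\gamma,c,s,x)$, and
\[
 \EE_u\bigl(|\partial_\nu\log\mathsf p|^2+|\partial_\gamma\log\mathsf p|^2\bigr)\leq C/(1+u).
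\]
\item[\rm(ii)] Put $\Sigma:=1+|\nabla_\theta\log\mathsf p|+\one\{x\geq1\}|\partial_x\log\mathsf p|+\one\{N\geq1,x'\geq1\}|\partial_{x'}\log\mathsf p|$. For every $K$, the expectation $\EE_u[(1+x+x'+|\xi|)^K\Sigma^2]$ is bounded by a polynomial in $x$. The contribution of the event $\{N=0\}\cup\{|\zeta_1|>x/3\}$ is at most $C(1+x)^{-2}$.
\item[\rm(iii)] For every $K$, for $x\geq10$ and $|\zeta_1|\leq x/3$,
\[
 \bigl(|x\,\partial_x\log\mathsf q|^2+|\nabla_\zeta\log\mathsf q+\zeta|^2\bigr)\,\mathsf q\leq Cx^{-1}(1+|\zeta|)^{-K}.
\]
\end{enumerate}
\end{Lem}

\proofbegin
The density of the complete record is
\[
 \frac{\ee^{-u}u^N}{N!}\cdot\frac{x'\,u'^{\,\nu+N-1}\ee^{-u'}}{\Gamma(\nu+N)}\cdot\frac{g_{\nu+2N,u+u'}(\xi)}s
 \quad(N\geq1),\qquad
 \ee^{-u}\,\frac{g_{\nu/2,u}(\xi^-)}s\quad(N=0).
\]
By Lemma \ref{emission} and dominated convergence, its Fisher information is finite and continuous. So Theorem \ref{DQM}(a),(b) applies, and the reduced scores are conditional expectations of the complete ones. Given $N$, the Gamma factor has information $(\log\Gamma)''(\nu+N)\leq C/(1+N)$ for $\nu$. The last factor has information at most $C/(1+N)^2$ for $\nu$, and at most $C/(1+u)$ for $\gamma$. This proves (i).

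By Lemma \ref{emission}, the weighted second moments of the complete scores in (ii), given $(N,x')$, are bounded by polynomials in $x,x',N$ and $|\log u'|$. All moments of these variables grow at most polynomially in $x$. The exceptional event has probability $O((1+x)^{-K'})$ for every $K'$. Jensen's inequality and the Cauchy--Schwarz inequality give (ii).

For (iii), let $\varphi$ be the standard normal density, and define $\mathsf B$ through the modified Bessel function by
\[
 I_{\nu-1}(z)-(z/2)^{\nu-1}/\Gamma(\nu)=(2\pi z)^{-1/2}\ee^z\,\mathsf B(z).
\]
The expansions of $I_{\nu-1}$ at zero and at infinity show that $(z\partial_z)^j(\mathsf B-1)=O(1/(1+z))$ on $(0,\infty)$ for every $j\geq0$. Put $\omega:=x'/x=1+\zeta_1/x$. Summing over $N\geq1$, we find that the Fourier transform of $\mathsf q$ in $\zeta_2$ is $\varphi(\zeta_1)F(x,\omega,w)$, where
\begin{gather*}
 F(x,\omega,w):=\omega^{\nu-1/2}\,\ee^{-\Psi_1(w/x)/2}\,\mathsf B\bigl(x^2\omega\,\ee^{-\Psi_1(w/x)}\bigr)\,\ee^{-w^2H(\omega,w/x)},\\
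 H(\omega,z):=z^{-2}\bigl[\omega(1-\ee^{-\Psi_1(z)})+\tfrac12(1+\omega^2)\Psi_2(z)\bigr].
\end{gather*}
Let $x\geq1$ and $|\omega-1|\leq1/2$. The function $H$ is smooth with bounded derivatives, $H(1,0)=1/2$, and $w^2H(\omega,w/x)\geq C^{-1}\min(w^2,|w|)$. Thus $F$ and each of its derivatives in $(\log x,\omega,w)$ are $O(\ee^{-|w|/C})$.

Moreover, $F(x,1,w)-\ee^{-w^2/2}$ and each of its derivatives in $(\log x,w)$ are $O(x^{-1}\ee^{-|w|/C})$. For $|w|\leq x$ this follows from Taylor's formula, and for $|w|>x$ from the preceding bound. When we substitute $\omega=1+\zeta_1/x$, the difference $\omega-1$ and its derivatives in $(\log x,\zeta_1)$ are $O((1+|\zeta_1|)/x)$. By Fourier inversion, on $\{|\zeta_1|\leq x/2\}$ the function $\mathsf q-\varphi(\zeta_1)\varphi(\zeta_2)$ and its first two derivatives in $(\log x,\zeta)$ are therefore $O(x^{-1}(1+|\zeta|)^{-K})$ for every $K$.

Now apply Lemma \ref{Glaeser} to $G:=\mathsf q/(\varphi\otimes\varphi)$ along the curves $t\mapsto(x\ee^{t/10},\zeta)$ and $t\mapsto(x,\zeta+te_i/(1+|\zeta|))$, $|t|\leq1$, where $e_i$ are the unit vectors. These curves stay in the above region, and $\varphi\otimes\varphi$ changes along them by a bounded factor. For $\partial\in\{x\partial_x,\partial_{\zeta_1},\partial_{\zeta_2}\}$ we get
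$\mathsf q\,(\partial\log G)^2=(\varphi\otimes\varphi)(\partial G)^2/G\leq Cx^{-1}(1+|\zeta|)^{-K}$, which is (iii).
\proofend

\section{Differentiability of the law of a cycle}\label{Cycle}

If the $U_k$ were observed, every step would carry information of order one about $(c,s)$, and a cycle would carry infinite information. We therefore add to the score a divergence term, which has conditional mean zero given the returns and cancels the main part of the score. Representing scores by integration by parts is familiar from Gobet \cite{Gob}. Our damped perturbation of the hidden path is in the spirit of Hairer and Mattingly \cite{HaiMat}.

\begin{Pro}\label{cycle}
In the drift model and in the full model, the family $(Q_\theta)$ is differentiable in quadratic mean. If $\theta_n-\theta=O(1/r_n)$, then the Hellinger distance between the laws of $\bC_0$ under $\theta_n$ and under $\theta$ tends to zero.
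\end{Pro}

\proofbegin
We first work under $\PP^\circ$ and denote the first cycle by $\bC$. Fix a unit coordinate direction $\dot\theta$.

\smallskip\noindent{\em Step 1: reduction to a martingale bound.}
Take $(U_0,R_0^+)$ together with the complete records up to time $\tau\wedge K$. Their Fisher information is a finite sum of expectations of one-step informations, which are bounded in $u$ and continuous in $\theta$. By Theorem \ref{DQM}(a),(b), the root density of $Q_\theta$, restricted to $\{\tau\leq K\}$, is differentiable in $L^2$ at every $\theta$. This defines the score $\psi$ of $\bC$ in the direction $\dot\theta$ on each set $\{\tau=k\}$. By the mean value inequality in $L^2$, applied on the sets $\{K<\tau\leq K'\}$, it suffices to prove that
\begin{equation}\label{tail}
 \EE^\circ[\psi^2;\tau>K]\to0\quad\text{as $K\to\infty$, locally uniformly in $\theta$.}
\end{equation}
We construct martingale differences $\mathsf m_k$, vanishing for $k>\tau$, such that $M_k:=\sum_{i=0}^k\mathsf m_i$ has the following properties, locally uniformly in $\theta$:
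\begin{equation}\label{mart}
 \psi=\EE^\circ[M_\tau\,|\,\bC],\qquad
 \lim_{j\to\infty}\sum_{k>j}\EE^\circ\mathsf m_k^2=0,\qquad
 \EE^\circ[M_j^2(1+U_j)]\leq C_j .
\end{equation}
Then \eqref{tail} follows, since Lemma \ref{return}(ii) gives, for $K>j$,
\[
 \EE^\circ[\psi^2;\tau>K]\leq C_j(K-j)^{-p}+2\sum_{k>j}\EE^\circ\mathsf m_k^2 .
\]
In all cases $\mathsf m_0$ is the score of $(U_0,R_0^+)$. The last property in \eqref{mart} will follow from Lemmas \ref{emission} and \ref{step}(ii). We write $\mathsf p_k$ for the density of the $k$-th reduced record, and put
\[
 a_k:=\EE^\circ[(1+U_k)^{-1};\tau>k],\qquad b_k:=\PP^\circ(\tau>k).
\]
For the directions $\nu$ and $\gamma$, take $\mathsf m_k:=\dot\theta\cdot\nabla_\theta\log\mathsf p_k$. Then $\EE^\circ\mathsf m_k^2\leq Ca_{k-1}$ by Lemma \ref{step}(i), and Lemma \ref{return}(iii) gives \eqref{mart} for all $\nu<1$.

\smallskip\noindent{\em Step 2: a perturbation of the hidden path.}
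Now let $\dot\theta=(0,0,\dot c,\dot s)$. Put
\begin{equation}\label{kl}
 \kappa:=-\frac{c\dot c+s\dot s}{c^2+s^2},\quad \lambda:=\frac{s\dot c-c\dot s}{c^2+s^2},
 \qquad\text{so that}\qquad \dot s+\kappa s+\lambda c=0,\quad \dot c+\kappa c=\lambda s .
\end{equation}
Let $\chi$ be smooth, with $\chi=0$ on $[0,1]$ and $\chi=1$ on $[2,\infty)$. Put $x_k:=\sqrt{2U_k}$, and let $\zeta_{k,1},\zeta_{k,2}$ be the normalized variables of step $k$. Define $v_0:=0$ and
\[
 v_k:=(1-k^{-1/2})v_{k-1}+\chi(x_{k-1})\bigl[\lambda\zeta_{k,2}-\kappa(\zeta_{k,1}-\EE_{U_{k-1}}\zeta_1)\bigr].
\]
This is a weighted sum of martingale differences with bounded moments of all orders. The weight of the $j$-th term is at most $\ee^{-(k-j)/\sqrt k}$. By Burkholder's inequality,
\begin{equation}\label{v}
 \|v_k\|_{L^q}\leq C_q\,k^{1/4},\qquad q<\infty .
\end{equation}
Set $V_k:=\chi(x_k)(\kappa x_k+v_k)$ for $1\leq k<\tau$, and $V_0:=V_\tau:=0$. We regard $V_k$ as a function of $x_0,\ldots,x_k,R_1,\ldots,R_k$. For $1\leq k\leq\tau$ define
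\[
 \mathsf m_k:=\dot\theta\cdot\nabla_\theta\log\mathsf p_k+V_{k-1}\,\partial_x\log\mathsf p_k
 +V_k\,\partial_{x'}\log\mathsf p_k+\partial_{x_k}V_k ,
\]
where the last two terms are absent for $k=\tau$. All terms are square integrable by Lemma \ref{step}(ii). The first two have conditional mean zero given the past, since they are predictable multiples of scores. The sum of the last two has conditional mean zero by integration by parts in $x_k$. There are no boundary terms, because $V_k\mathsf p_k$ vanishes for $x_k\leq1$ and is integrable together with its derivative.

Let $P$ be the joint density of $(x_0,\ldots,x_{l-1},\bC)$ on $\{\tau=l\}$. On this event,
\[
 M_\tau=\dot\theta\cdot\nabla_\theta\log P+\sum_{k=1}^{l-1}\frac{\partial_{x_k}(V_kP)}P .
\]
The same integration by parts shows that the sum has conditional mean zero given $\bC$. Hence $\psi=\EE^\circ[M_\tau\,|\,\bC]$.

\smallskip\noindent{\em Step 3: the cancellation.}
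Fix $k\geq2$, and write $x,v,V,V'$ for $x_{k-1},v_{k-1},V_{k-1},V_k$. We claim that on $\{\tau\geq k\}$,
\begin{equation}\label{key}
 \EE^\circ[\mathsf m_k^2\,|\,\text{past}]\leq C\Bigl(\frac1{1+x}+\frac{v^2}{(1+x)^2}+\frac{v^2}k\Bigr).
\end{equation}
For $x<10$, and on the event $\{N_k=0\}\cup\{|\zeta_1|>x/3\}$, Lemma \ref{step}(ii) bounds the contribution by $C(1+v^2)(1+x)^{-2}$. In the remaining case both cutoffs equal one. Put $\omega:=(1+|v|)/x+|v|/\sqrt k$. When $(\theta,x,x')$ moves with velocity $(\dot\theta,V,V')$ and $R$ is fixed, \eqref{pq} and \eqref{kl} give
\begin{align*}
 \dot\zeta_1&=V'-V=\lambda\zeta_2+O(\omega),\\
 \dot\zeta_2&=-\zeta_2\Bigl(\frac{\dot s}s+\frac Vx\Bigr)-\frac{\dot c}s\,\zeta_1\Bigl(1+\frac{\zeta_1}{2x}\Bigr)
 -\frac cs\Bigl(V'-V+\zeta_1\frac{V'}x\Bigr)
 =-\lambda\zeta_1+O\bigl(\omega(1+|\zeta|)^2\bigr).
\end{align*}
To leading order this is a rotation, so $\zeta\cdot\dot\zeta=O(\omega(1+|\zeta|)^3)$. Further, $\partial_{x'}V'=-\lambda cx'/(sx)$, and therefore
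\[
 \mathsf m_k=-\Bigl(\frac{\dot s}s+\frac Vx+\frac{\lambda cx'}{sx}\Bigr)-\zeta\cdot\dot\zeta
 +\frac Vx\,x\partial_x\log\mathsf q+\dot\zeta\cdot(\nabla_\zeta\log\mathsf q+\zeta).
\]
The first bracket is $O(\omega(1+|\zeta|))$ by \eqref{kl}. By Lemma \ref{step}(iii), the contribution to the conditional second moment is at most $C\omega^2+C(1+\omega^2)/x$. This proves \eqref{key}.

\smallskip\noindent{\em Step 4: summation.}
By \eqref{v}, \eqref{key} and H\"older's inequality, for every $\eta\in(0,1)$ and $k\geq1$,
\begin{equation}\label{sum}
 \EE^\circ\mathsf m_{k+1}^2\leq C\bigl((a_kb_k)^{1/2}+k^{1/2}a_k^{1-\eta}+k^{-1/2}b_k^{1-\eta}\bigr).
\end{equation}
Since $\nu<1/2$, we can choose $p\in(1/2,1-\nu)$. By Lemma \ref{return}, the sum of \eqref{sum} over $K\leq k<2K$ is at most $CK^{1/2+\eta-p(1-\eta)}$. The exponent is negative for small $\eta$. This proves \eqref{mart}, and hence the first assertion.

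\smallskip\noindent{\em Step 5: the initial segment.}
Now start from $U_0=2y_0/(\sigma^2\delta_n)$ and stop at $\tau\wedge n$. The value $x_0=\bigl(y_0/(\delta_n(c^2+s^2))\bigr)^{1/2}$ has derivative $\kappa x_0$ in the direction $(\dot c,\dot s)$. So the construction applies with $V_0:=\kappa x_0$, the corresponding term being part of the score, and \eqref{key} holds also for $k=1$.

Define $a_k,b_k$ for this starting point. Then $b_k\leq1$, and $\sum_ka_k\leq Cn^\eta$ for every $\eta>0$ by Lemma \ref{return}(ii). The Fisher information of $\bC_0$ is therefore $O(n^\eta)$ for $(\nu,\gamma)$. By \eqref{sum} it is $O(n^{1/2+2\eta})$ for $(c,s)$. In either model it is $o(r_n^2)$, uniformly near $\theta$. The mean value inequality gives the second assertion.
\proofend

\section{Asymptotic behaviour of likelihood ratios}\label{Sec_LAMN}

Comparison with a more informative experiment is a classical device, see Le Cam and Yang \cite{LY88} and, for hidden diffusions, Gloter and Jacod \cite{GloJac}. We use a monotone family of such experiments.

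Attach independent uniform variables on $[0,1]$ to the renewals. Call a renewal an \emph{$\varepsilon$-mark} if its variable is at most $\varepsilon$. For consecutive $\varepsilon$-marks $j<k$, call $(R_j^+,R_{j+1},\ldots,R_{k-1},R_k^-)$ an \emph{$\varepsilon$-block}. Renewals inside a block are not recorded. The $\varepsilon$-blocks are independent and identically distributed.

For $\varepsilon'<\varepsilon$, an $\varepsilon'$-block is a function of a geometric number of $\varepsilon$-blocks. This number is independent of the $\varepsilon$-blocks and has mean $\varepsilon/\varepsilon'$. Differentiability in quadratic mean passes to such a sample by dominated convergence. Starting from $\varepsilon=1$, Proposition \ref{cycle} and Theorem \ref{DQM}(b) show that the law of an $\varepsilon$-block is differentiable in quadratic mean. Let $\psi_\varepsilon$ be its score, and put $J_\varepsilon:=\varepsilon\EE\psi_\varepsilon\psi_\varepsilon^\top$.

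The score $\psi_{\varepsilon'}$ is the conditional expectation of the sum $\sum\psi_\varepsilon$ over the constituent $\varepsilon$-blocks. Consequently
\begin{equation}\label{Pyth}
 \EE\Bigl(\sum\psi_\varepsilon-\psi_{\varepsilon'}\Bigr)\Bigl(\sum\psi_\varepsilon-\psi_{\varepsilon'}\Bigr)^{\!\top}
 =\frac{J_\varepsilon-J_{\varepsilon'}}{\varepsilon'} .
\end{equation}
In particular, $J_\varepsilon$ decreases as $\varepsilon\downarrow0$, and we define
\begin{equation}\label{J}
 J=J(\theta):=\lim_{\varepsilon\downarrow0}J_\varepsilon .
\end{equation}

Let $Z^\varepsilon_{j,k}$ be $r_n^{-1}$ times the sum of the scores of the $\varepsilon$-blocks with both marks in $(j,k]$. Let $\cG_n^\varepsilon$ be generated by $\bC_0$ and, on $\{\tau\leq n\}$, by the cycles before the first $\varepsilon$-mark and the $\varepsilon$-blocks that begin by time $n$. The data are $\cG_n^\varepsilon$-measurable. Fix $h_n\to h$ and put $\theta_n:=\theta+h_n/r_n$. Let $\Lambda_n^\varepsilon$ be the likelihood ratio of $\theta_n$ to $\theta$ on $\cG_n^\varepsilon$.

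\begin{Lem}\label{marked}
In the drift model and in the full model, for every $\varepsilon\in(0,1]$,
\[
 \log\Lambda_n^\varepsilon=h^\top Z^\varepsilon_{0,n}-\tfrac12L\,h^\top J_\varepsilon h+o_{\PP}(1).
\]
Moreover, $\lim_{M\to\infty}\sup_\varepsilon\limsup_n\PP_{\theta_n}(\Lambda_n^\varepsilon>M)=0$.
\end{Lem}

\proofbegin
The number of blocks used is a stopping time, so the likelihood ratio factorizes. The factor from $\bC_0$ tends to one by Proposition \ref{cycle}. So does the factor from the $O_{\PP}(1)$ cycles before the first mark. The number of blocks is $\varepsilon r_n^2(L+o_{\PP}(1))$ by Lemma \ref{additive}, and their largest score is $o_{\PP}(r_n)$. Theorem \ref{DQM}(c) gives the expansion.

The rate $r_n$ computed at $\theta_n$ is asymptotically equal to the rate at $\theta$. By Lemma \ref{return}(i), the probability under $\theta_n$ that more than $Kr_n^2$ cycles are involved is thus at most $C/K+o(1)$. On the complement of this event, $\Lambda_n^\varepsilon$ is a function of $\bC_0$, the first $\lfloor Kr_n^2\rfloor$ cycles and the uniform variables. The laws of these objects under $\theta_n$ and $\theta$ are contiguous and do not depend on $\varepsilon$. Since $\PP_\theta(\Lambda_n^\varepsilon>M)\leq1/M$, the second assertion follows.
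\proofend

Call an array $\Xi_{n,\varepsilon}$ \emph{negligible} if $\lim_{\varepsilon\downarrow0}\limsup_n\EE(1\wedge|\Xi_{n,\varepsilon}|)=0$. The next lemma shows that rare marks carry no information beyond the prices.

\begin{Lem}\label{observable}
In the drift model and in the full model, there are functions $\widetilde Z_n^\varepsilon$ of $R_1,\ldots,R_n$ such that $\widetilde Z_n^\varepsilon-Z_{0,n}^\varepsilon$ is negligible.
\end{Lem}

\proofbegin
Put $\varepsilon_n:=r_n^{-2}$, fix a Borel version of $\psi_{\varepsilon_n}$, and define for $j\leq k$
\[
 D_{j,k}(y,y'):=1\wedge\bigl|r_n^{-1}\psi_{\varepsilon_n}(y,R_{j+1},\ldots,R_k,y')-Z^\varepsilon_{j,k}\bigr|,
 \qquad \overline D_{j,k}:=\int_{[0,1]^2}D_{j,k}(y,y')\,\dd y\,\dd y' .
\]

\smallskip\noindent{\em Step 1: end points at renewals.}
Under $\PP^\circ$, regard time $0$ as a mark, and let $\mathsf t$ be the next $\varepsilon_n$-mark. By \eqref{Pyth}, the score of this $\varepsilon_n$-block and the sum of the scores of its $\varepsilon$-blocks have mean square distance at most $r_n^2\operatorname{tr}(J_\varepsilon-J)$. That sum differs from $r_nZ^\varepsilon_{0,\mathsf t-1}$ only by the scores of the first and last $\varepsilon$-blocks, whose laws do not depend on $n$. Hence
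\begin{equation}\label{ends}
 \EE^\circ D_{0,\mathsf t-1}(R_0^+,R_{\mathsf t}^-)\quad\text{is negligible.}
\end{equation}

\smallskip\noindent{\em Step 2: end points at low variance.}
Let $f^\pm(\cdot\,|\,u)$ be the conditional densities of $R^\pm$ in Lemma \ref{rep}. Let $\ell^\varepsilon_{j,k}$ be the number of $\varepsilon$-marks in $(j,k]$. Given $(U_0,R_0^+)$, the first $k$ steps and their $\varepsilon$-marks, the probability of $\{\mathsf t=k+1,\ R^-_{k+1}\in\dd y'\}$ is
\[
 (1-\varepsilon_n/\varepsilon)^{\ell^\varepsilon_{0,k}}\,\varepsilon_n\,\ee^{-U_k}f^-(y'\,|\,U_k)\,\dd y' .
\]
Fix $K,M>0$ and put $I_{j,k}:=\one\{\ell^\varepsilon_{j,k}\leq K\varepsilon r_n^2\}$. If $I_{0,k}=1$ and $n$ is large, the first factor is at least $\ee^{-2K}$. The functions $\ee^{-u}f^\pm(y\,|\,u)$ are bounded away from zero for $u\leq M$ and $y\in[0,1]$. So \eqref{ends} implies that
\[
 r_n^{-2}\int_0^Mm(\dd u)\sum_{k\geq0}\EE_u\bigl[I_{0,k}\one\{U_k\leq M\}\overline D_{0,k}\bigr]
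\]
is negligible. Return to the actual starting point. By Lemma \ref{return}(i), $\sum_{j=1}^n\PP(U_j\in\dd u)\leq Cr_n^2m(\dd u)$ on $(0,M]$. By the Markov property at time $j$,
\begin{equation}\label{pairs}
 r_n^{-4}\sum_{1\leq j\leq k\leq n}\EE\bigl[I_{j,k}\one\{U_j\leq M,\ U_k\leq M\}\overline D_{j,k}\bigr]
 \quad\text{is negligible.}
\end{equation}

\smallskip\noindent{\em Step 3: observable end points.}
All the $I_{j,k}$ in \eqref{pairs} equal one with probability at least $1-C/K$. Recall $w_j$ from \eqref{clock}, and choose $q\in(\nu,1)$. By \eqref{small} and Lemma \ref{return}(i),
\[
 \EE\sum_{j=1}^nw_j\one\{U_j>M\}\leq CM^{q-1}\sum_{j=1}^n\EE(1+U_j)^{-q}\leq CM^{q-1}r_n^2,
\]
with $C$ independent of $M$. Also $A_n=O_{\PP}(r_n^2)$. Since $K$ and $M$ are arbitrary, \eqref{pairs} shows that
\begin{equation}\label{obs}
 r_n^{-4}\sum_{1\leq j\leq k\leq n-2}w_jw_k\overline D_{j,k}\quad\text{is negligible.}
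\end{equation}

Fix $\eta>0$. If $A_n\geq2\lceil\eta r_n^2\rceil$, choose $j$ uniformly among the first $\lceil\eta r_n^2\rceil$ indices counted by $A_n$, and $k$ uniformly among the last $\lceil\eta r_n^2\rceil$ of them. Choose $y,y'$ uniformly in $[0,1]$, and output $r_n^{-1}\psi_{\varepsilon_n}(y,R_{j+1},\ldots,R_k,y')$. Otherwise output $0$. This is a randomized function of the data. In the first case, its distance from $Z^\varepsilon_{j,k}$ is negligible by \eqref{obs}.

By \eqref{LLN}, with probability tending to one, $\ell_j+(\ell_n-\ell_k)\leq C\eta r_n^2$ in the first case, and $\ell_n\leq C\eta r_n^2$ in the second. The sum of the first $\lfloor t\varepsilon r_n^2\rfloor$ block scores, divided by $r_n$, converges as a process in $t$ to a Wiener process with covariance $J_\varepsilon\leq J_1$. The law of large numbers for the marks and the tightness of $\ell_n/r_n^2$ allow us to bound $Z^\varepsilon_{0,n}-Z^\varepsilon_{j,k}$, respectively $Z^\varepsilon_{0,n}$, by the modulus of continuity of this process. As $n\to\infty$ and then $\eta\downarrow0$, this bound tends to zero in probability, and the second limit is uniform in $\varepsilon$.

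Randomization can be removed by Fubini's theorem. Hence the infimum of $\EE(1\wedge|\widetilde Z-Z^\varepsilon_{0,n}|)$ over all functions $\widetilde Z$ of the data is negligible, which proves the lemma.
\proofend

We can now prove the main theorem.

\begin{Thm}\label{LAMN}
Let $T,y_0>0$ and $b,\beta\in\RR$. Suppose that either $\nu<1$ and $\theta=(a,\alpha)$ with $\sigma,\varrho$ known, or $\nu<1/2$ and $\theta=(a,\alpha,\sigma,\varrho)$. Then the matrix $J$ in \eqref{J}, which does not depend on $T,y_0,b,\beta$, is positive definite. There are functions $\Delta_n$ of the data, depending on $\theta$, such that for every bounded sequence $(h_n)$ in $\RR^d$,
\begin{equation}\label{exp}
 \log\frac{\dd\PP^n_{\theta+h_n/r_n}}{\dd\PP^n_\theta}=h_n^\top\Delta_n-\frac12L_n\,h_n^\top Jh_n+o_{\PP}(1).
\end{equation}
Here $L_n\stoch L$, and $\Delta_n\distr(LJ)^{1/2}\bZ$ stably with respect to $(X_t)_{t\in[0,T]}$, where $\bZ$ is a $d$-dimensional standard normal vector independent of $X$.
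\end{Thm}

\proofbegin
By passing to subsequences we may suppose that $h_n\to h$. Let $b=\beta=0$ until Step 4. The data have a positive density. Denote their likelihood ratio by $\Lambda_n(h_n)$.

\smallskip\noindent{\em Step 1: the expansion.}
For $M>0$ consider the function of the data
\[
 \widetilde\Lambda:=M\wedge\exp\bigl(h^\top\widetilde Z_n^\varepsilon-\tfrac12L_nh^\top J_\varepsilon h\bigr).
\]
The total variation norm of $\PP_{\theta_n}-\widetilde\Lambda\PP_\theta$ on $\cG_n^\varepsilon$ is at most
\[
 \PP_{\theta_n}(\Lambda_n^\varepsilon>M)+\EE\bigl|M\wedge\Lambda_n^\varepsilon-\widetilde\Lambda\bigr| .
\]
The norm cannot increase under restriction to the data. So this expression bounds both $\EE|\Lambda_n^\varepsilon-\widetilde\Lambda|$ and $\EE|\Lambda_n(h_n)-\widetilde\Lambda|$. By Lemmas \ref{marked} and \ref{observable}, its second term is negligible for fixed $M$, and its first term is small for large $M$.

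It follows that $\Lambda_n(h_n)$ is uniformly integrable and that $\Lambda_n(h_n)-\Lambda_n^\varepsilon$ is negligible. Since $J_\varepsilon\leq J_1$, the variables $Z_{0,n}^\varepsilon$ are asymptotically tight, uniformly in $\varepsilon$. We may therefore take logarithms, and
\begin{equation}\label{almost}
 \log\Lambda_n(h_n)-h^\top Z^\varepsilon_{0,n}+\tfrac12L_nh^\top Jh\quad\text{is negligible.}
\end{equation}
Define the $i$-th coordinate of $\Delta_n$ as $\log\Lambda_n(e_i)+\frac12L_nJ_{ii}$. By \eqref{almost} with $h_n=e_i$, the difference $\Delta_n-Z^\varepsilon_{0,n}$ is negligible. Thus $\Delta_n$ is tight, and the remainder in \eqref{exp} is negligible. This remainder does not depend on $\varepsilon$, so it tends to zero in probability.

\smallskip\noindent{\em Step 2: mixed normality.}
We use the standard identification of the limit through contiguity, compare \cite[Chapter 6]{LY00}. Let $X^n$ be the linear interpolation of the observed log-prices, and let $f$ be bounded and continuous on $C([0,T])$. The law of $X$ is weakly continuous in the parameters, by tightness and uniqueness for \eqref{SDE}. Hence
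\[
 \EE_\theta[f(X^n)\Lambda_n(h)]=\EE_{\theta+h/r_n}f(X^n)\to\EE_\theta f(X).
\]
The process $Y$ is the derivative of the quadratic variation of $X$, so $L$ is a measurable function of $X$. Let $(X,L,\Delta)$ be a weak limit point of $(X,L,\Delta_n)$. By uniform integrability,
$\EE\bigl[f(X)\exp(h^\top\Delta-\frac12Lh^\top Jh)\bigr]=\EE f(X)$ for all $f$ and $h$. Therefore, given $X$, the vector $\Delta$ is centred normal with covariance $LJ$. This is the asserted stable convergence. In particular, $\PP^n_{\theta_n}$ and $\PP^n_\theta$ are mutually contiguous.

\smallskip\noindent{\em Step 3: positivity of $J$.}
Suppose that $h^\top Jh=0$ for some $h\neq0$, and take $\theta_n=\theta+th/r_n$. For each $t>0$, Steps 1 and 2 give $\Lambda_n(th)\stoch1$, so that $\|\PP^n_{\theta_n}-\PP^n_\theta\|\to0$ in total variation.

Let $\mathsf d_n$ be the distance of $\widehat G_n$ from the line spanned by $G_{\theta_n}$, and put $\eta:=\PP(L>0)/3$. By the local uniformity in Lemma \ref{additive}, there is a $K$, independent of $t$, such that $\PP_{\theta'}(\|\widehat G_n-\ell_nG_{\theta'}\|>Kr_n)\leq\eta$ for $\theta'\in\{\theta,\theta_n\}$ and large $n$. In particular $\PP_{\theta_n}(\mathsf d_n>Kr_n)\leq\eta$. By Lemma \ref{ident}, the distance of $G_\theta$ from that line is at least $t/(Cr_n)$ for large $n$. Hence
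\[
 \liminf_n\PP_\theta(\mathsf d_n>Kr_n)\geq\PP(tL>2CK)-\eta ,
\]
which exceeds $\eta$ for large $t$. This contradicts the convergence in total variation.

\smallskip\noindent{\em Step 4: general $b$ and $\beta$.}
Expectations still refer to $b=\beta=0$. By \eqref{Gir}, the likelihood ratio for general $(b,\beta)$ is $\Lambda_n(h_n)$ multiplied by
\begin{equation}\label{ratio}
 \EE_{\theta_n}[D_{\theta_n}\,|\,R_1,\ldots,R_n]\big/\EE_\theta[D_\theta\,|\,R_1,\ldots,R_n].
\end{equation}
The statistics $\delta_n^2\sum_{k\leq n}R_k^2$ and $\lfloor\sqrt n\rfloor^{-1}\delta_n\sum_{n-\lfloor\sqrt n\rfloor<k\leq n}R_k^2$ estimate $\int_0^TY_t\,\dd t$ and $Y_T$ consistently, locally uniformly in the parameters. This follows from It\^o's formula and the moment bounds for $Y$. Substitute them into $D_\theta$ to obtain a statistic $\widehat D_n$.

Under $\theta_n$, the difference $D_{\theta_n}-\widehat D_n$ tends to zero in probability. The variables $D_{\theta_n}$ converge in law to $D_\theta$, and all have mean one, so they are uniformly integrable. By truncation, the numerator in \eqref{ratio} is $\widehat D_n+o_{\PP}(1)$ under $\theta_n$, and by contiguity also under $\theta$. The same holds for the denominator. Since $\widehat D_n\stoch D_\theta>0$, the ratio \eqref{ratio} tends to one. Finally, convergence in probability and stable convergence are preserved under the fixed change of measure \eqref{Gir}.
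\proofend

\begin{Rem}
Without a stopping rule, the expected information for $(\nu,\gamma)$ in the first $n$ records is bounded by $C\sum_{k<n}\EE(1+U_k)^{-1}$. This sum is the discrete analogue of the integral $\int_0^T\dd t/Y_t$, which governs the MLE of $(a,\alpha)$ in \cite{BarPap}. For $(c,s)$, the estimate \eqref{key} leads to the weight $(1+u)^{-1/2}$ in place of $(1+u)^{-1}$. The two weights are $m$-integrable exactly for $\nu<1/2$ and $\nu<1$, respectively. This explains the two ranges in Theorem \ref{LAMN}.
\end{Rem}

\section{Asymptotic behaviour of a one-step MLE}\label{Sec_MLE}

We use Le Cam's discretized one-step construction \cite[Chapter 6]{LY00}. Since the rate depends on the unknown $\nu$, the mesh is chosen from the data:
\[
 \mathsf h_n:=2^{-\lfloor\frac12\log_2(1+A_n)\rfloor}.
\]
Round the $d$ unknown coordinates of $\widetilde\theta_n$ to the nearest point $\overline\theta_n$ of $\mathsf h_n\mathbb Z^d$. Evaluate the log-likelihood of the data, computed with $b=\beta=0$, at the points
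\[
 \overline\theta_n+\mathsf h_n(e_i+e_j),\qquad 0\leq i\leq j\leq d,\qquad e_0:=0 .
\]
Exactly one quadratic polynomial interpolates these values. Let $-H_n$ be its Hessian and $\widehat\theta_n$ its maximizer. If a node lies outside the parameter set or $H_n$ is not positive definite, put $\widehat\theta_n:=\overline\theta_n$ and let $H_n$ be the identity matrix. The construction does not involve the true values of $b$ and $\beta$.

\begin{Thm}\label{MLE}
Under the conditions of Theorem \ref{LAMN}, on the event $\{L>0\}$,
\begin{equation}\label{linear}
 r_n(\widehat\theta_n-\theta)=(LJ)^{-1}\Delta_n+o_{\PP}(1),\qquad r_n^{-2}H_n\stoch LJ .
\end{equation}
Consequently, under $\PP(\,\cdot\,|\,L>0)$,
\[
 r_n(\widehat\theta_n-\theta)\distr(LJ)^{-1/2}\bZ
 \qquad\text{and}\qquad
 H_n^{1/2}(\widehat\theta_n-\theta)\distr\bZ ,
\]
stably with respect to $(X_t)_{t\in[0,T]}$.
\end{Thm}

\proofbegin
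By \eqref{Gir} we may take $b=\beta=0$. On $\{L>0\}$, the variables $r_n\mathsf h_n$, $(r_n\mathsf h_n)^{-1}$ and $r_n(\overline\theta_n-\theta)$ are bounded in probability, by Lemma \ref{additive} and Proposition \ref{initial}. Suppose that all three are bounded by $K$. Then $\mathsf h_n$ has a bounded number of possible dyadic values. Hence all nodes belong to a deterministic set of bounded cardinality, at distance $O(1/r_n)$ from $\theta$.

The expansion \eqref{exp} holds simultaneously at all points of this set. In the variable $h=r_n(\theta'-\theta)$, the interpolating polynomial is therefore a constant plus $h^\top\Delta_n-\frac12Lh^\top Jh$, up to errors $o_{\PP}(1)$ in its coefficients. Since $J$ is positive definite, \eqref{linear} follows. The limit laws follow from the stable convergence of $\Delta_n$.
\proofend

\begin{Cor}\label{minimax}
Assume the conditions of Theorem \ref{LAMN}. Let $l:\RR^d\to[0,\infty)$ be bounded, continuous and even, with convex sublevel sets. Let $\eta>0$ satisfy $\PP(L=\eta)=0$. Then every sequence of estimators $\theta_n^*$ satisfies
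\[
 \lim_{K\to\infty}\liminf_{n\to\infty}\sup_{|h|\leq K}
 \EE_{\theta+h/r_n}\bigl[l\bigl(r_n(\theta_n^*-\theta)-h\bigr);\,L_n>\eta\bigr]
 \geq\EE\bigl[l\bigl((LJ)^{-1/2}\bZ\bigr);\,L>\eta\bigr],
\]
and equality holds for $\widehat\theta_n$. Here $r_n$ and $L_n$ are computed at $\theta$.
\end{Cor}

\proofbegin
We may suppose that $\PP(L>\eta)>0$. Let $h_n\to h$. By Theorem \ref{LAMN} and Le Cam's third lemma, under $\theta+h_n/r_n$,
\[
 (L_n,\Delta_n)\distr\bigl(L,\ LJh+(LJ)^{1/2}\bZ\bigr).
\]
So conditioning on $\{L_n>\eta\}$ changes the likelihood ratios by factors tending to one. The conditioned experiments are LAMN with almost surely positive definite information, and Theorem \ref{Jeg} gives the inequality. By contiguity, $r_n(\widehat\theta_n-\theta)=(L_nJ)^{-1}\Delta_n+o_{\PP}(1)$ on $\{L_n>\eta\}$ also under $\theta+h_n/r_n$. The displayed convergence gives equality for $\widehat\theta_n$.
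\proofend

\begin{Rem}
(i) The lower bound applies to estimators that know $b$ and $\beta$, and it is attained without this knowledge. The proof of Theorem \ref{MLE} shows that its conclusions hold under any law of $(Y,X)$ that is absolutely continuous with respect to a Heston law with parameter $\theta$ and gives $\{L>0\}$ positive probability.

\noindent(ii) Let $1/2\leq\nu<1$, and let $\sigma,\varrho$ be unknown. Proposition \ref{initial} and Corollary \ref{minimax} show that $r_n$ is still the optimal rate for $(a,\alpha)$ on $\{L>0\}$. Whether the bound for known $\sigma,\varrho$ can be attained in this case is not decided here.
\end{Rem}

\appendix
\vspace*{5mm}
\noindent{\bf\Large Appendix}

\section{Results on differentiability and likelihood ratios}

The first lemma is a local form of Glaeser's inequality \cite{Gla}.

\begin{Lem}\label{Glaeser}
If $G\geq0$ is twice continuously differentiable on $[-1,1]$ and $|G'|,|G''|\leq M$, then $G'(0)^2\leq2MG(0)$.
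\end{Lem}

\proofbegin
For $M>0$ and $t:=-G'(0)/M$, Taylor's formula gives $0\leq G(t)\leq G(0)-G'(0)^2/(2M)$.
\proofend

A family of densities $q_\theta$ is differentiable in quadratic mean at $\theta$, with score $\psi$, if
$\|\sqrt{q_{\theta+h}}-\sqrt{q_\theta}-\frac12h^\top\psi\sqrt{q_\theta}\|_{L^2}=o(|h|)$.
The score then has mean zero, and its covariance $I$ is the Fisher information.

\begin{Thm}\label{DQM}
\begin{enumerate}
\item[\rm(a)] {\rm(\cite[Lemma 7.6]{Vaart})} If the densities are positive and continuously differentiable in $\theta$, and the Fisher information is finite and continuous, then the family is differentiable in quadratic mean.
\item[\rm(b)] {\rm(\cite{LY88})} Differentiability in quadratic mean passes to the law of any statistic. The new score is the conditional expectation of the original score given the statistic.
\item[\rm(c)] {\rm(\cite[Theorem 7.2]{Vaart})} Suppose that the family is differentiable in quadratic mean at $\theta$, and let $\Xi_1,\Xi_2,\ldots$ be independent with density $q_\theta$. If $r_n\to\infty$, $h_n\to h$ and $K>0$, then
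\[
 \max_{k\leq Kr_n^2}\Bigl|\sum_{i\leq k}\log\frac{q_{\theta+h_n/r_n}}{q_\theta}(\Xi_i)
 -\frac1{r_n}\sum_{i\leq k}h^\top\psi(\Xi_i)+\frac k{2r_n^2}h^\top Ih\Bigr|\stoch0 .
\]
The laws of $\lfloor Kr_n^2\rfloor$ observations under the two parameters are mutually contiguous.
\end{enumerate}
\end{Thm}

The maximum over $k$ in (c) is obtained by using Kolmogorov's inequality in place of Chebyshev's inequality in the cited proof.

\begin{Thm}\label{Jeg}{\bf(Jeganathan \cite{Jeg})}
Suppose that the log-likelihood ratios of $\theta+h/r_n$ to $\theta$ equal $h^\top\Delta_n-\frac12h^\top I_nh+o_{\PP}(1)$ for every $h$. Suppose also that $(\Delta_n,I_n)\distr(I^{1/2}\bZ,I)$, where $I$ is almost surely positive definite and independent of the standard normal vector $\bZ$. Then, for $l$ as in Corollary \ref{minimax} and all estimators $\theta_n^*$,
\[
 \lim_{K\to\infty}\liminf_{n\to\infty}\sup_{|h|\leq K}\EE_{\theta+h/r_n}l\bigl(r_n(\theta_n^*-\theta)-h\bigr)\geq\EE l(I^{-1/2}\bZ).
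\]
\end{Thm}

\begin{thebibliography}{99}\small

\bibitem{BarPap} Barczy, M. and Pap, G. (2013). Asymptotic properties of maximum likelihood estimators for Heston models based on continuous time observations. arXiv:1310.4783.

\bibitem{BKT} Ben Alaya, M., Kebaier, A. and Tran, N. K. (2020). Local asymptotic properties for Cox--Ingersoll--Ross process with discrete observations. \textit{Scand. J. Stat.} \textbf{47}, 1401--1464.

\bibitem{BenPap} Benke, J. M. and Pap, G. (2015). Local asymptotic quadraticity of statistical experiments connected with a Heston model. arXiv:1501.03664.

\bibitem{BicRit} Bickel, P. J. and Ritov, Y. (1996). Inference in hidden Markov models I: Local asymptotic normality in the stationary case. \textit{Bernoulli} \textbf{2}, 199--228.

\bibitem{BorSal} Borodin, A. N. and Salminen, P. (2002). \textit{Handbook of Brownian Motion: Facts and Formulae}, 2nd ed. Birkh\"auser.

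\bibitem{CFY} Cheridito, P., Filipovi\'c, D. and Yor, M. (2005). Equivalent and absolutely continuous measure changes for jump-diffusion processes. \textit{Ann. Appl. Probab.} \textbf{15}, 1713--1732.

\bibitem{DLR} Desmettre, S., Leobacher, G. and Rogers, L. C. G. (2021). Change of drift in one-dimensional diffusions. \textit{Finance Stoch.} \textbf{25}, 359--381.

\bibitem{GJL} Genon-Catalot, V., Jeantheau, T. and Lar\'edo, C. (2000). Stochastic volatility models as hidden Markov models and statistical applications. \textit{Bernoulli} \textbf{6}, 1051--1079.

\bibitem{Gla} Glaeser, G. (1963). Racine carr\'ee d'une fonction diff\'erentiable. \textit{Ann. Inst. Fourier} \textbf{13}, 203--210.

\bibitem{GlaKim} Glasserman, P. and Kim, K.-K. (2011). Gamma expansion of the Heston stochastic volatility model. \textit{Finance Stoch.} \textbf{15}, 267--296.

\bibitem{Glo} Gloter, A. (2007). Efficient estimation of drift parameters in stochastic volatility models. \textit{Finance Stoch.} \textbf{11}, 495--519.

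\bibitem{GloJac} Gloter, A. and Jacod, J. (2001). Diffusions with measurement errors. I. Local asymptotic normality. \textit{ESAIM Probab. Stat.} \textbf{5}, 225--242.

\bibitem{Gob} Gobet, E. (2001). Local asymptotic mixed normality property for elliptic diffusion: a Malliavin calculus approach. \textit{Bernoulli} \textbf{7}, 899--912.

\bibitem{HaiMat} Hairer, M. and Mattingly, J. C. (2006). Ergodicity of the 2D Navier--Stokes equations with degenerate stochastic forcing. \textit{Ann. of Math.} \textbf{164}, 993--1032.

\bibitem{Hes} Heston, S. (1993). A closed-form solution for options with stochastic volatility with applications to bond and currency options. \textit{Rev. Financ. Stud.} \textbf{6}, 327--343.

\bibitem{Hof} Hoffmann, M. (2002). Rate of convergence for parametric estimation in a stochastic volatility model. \textit{Stochastic Process. Appl.} \textbf{97}, 147--170.

\bibitem{HopKut} H\"opfner, R. and Kutoyants, Yu. (2003). On a problem of statistical inference in null recurrent diffusions. \textit{Stat. Inference Stoch. Process.} \textbf{6}, 25--42.

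\bibitem{Jeg} Jeganathan, P. (1983). Some asymptotic properties of risk functions when the limit of the experiment is mixed normal. \textit{Sankhy\=a Ser. A} \textbf{45}, 66--87.

\bibitem{LY88} Le Cam, L. and Yang, G. L. (1988). On the preservation of local asymptotic normality under information loss. \textit{Ann. Statist.} \textbf{16}, 483--520.

\bibitem{LY00} Le Cam, L. and Yang, G. L. (2000). \textit{Asymptotics in Statistics: Some Basic Concepts}, 2nd ed. Springer.

\bibitem{Mer} Merton, R. C. (1980). On estimating the expected return on the market: An exploratory investigation. \textit{J. Financ. Econ.} \textbf{8}, 323--361.

\bibitem{MeyTwe} Meyn, S. and Tweedie, R. L. (2009). \textit{Markov Chains and Stochastic Stability}, 2nd ed. Cambridge University Press.

\bibitem{Nin} Ning, B. (2026). Local asymptotic normality for Cox--Ingersoll--Ross drift parameters under high-frequency sampling and the strict Feller condition. arXiv:2611.19479.

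\bibitem{Ove} Overbeck, L. (1998). Estimation for continuous branching processes. \textit{Scand. J. Stat.} \textbf{25}, 111--126.

\bibitem{PitYor} Pitman, J. and Yor, M. (1982). A decomposition of Bessel bridges. \textit{Z. Wahrsch. Verw. Gebiete} \textbf{59}, 425--457.

\bibitem{Vaart} van der Vaart, A. W. (1998). \textit{Asymptotic Statistics}. Cambridge University Press.

\end{thebibliography}

\end{document}
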